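# Learning Bounded-Width OBDDs of Unknown Variable Order from Smallest Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for every constant $w$, ordered binary decision diagrams (OBDDs) of width $w$ can be learned in polynomial time from smallest counterexamples when the variable order is unknown. The algorithm is deterministic, and its hypotheses are parity OBDDs. The width has to be bounded only at the *turns*, the levels at which the order goes back to a variable of smaller index. For $m$ variables, width $n$ and at most $w$ states on each turn, the running time is $n^{O(1)}m^{O(w)}$. The same algorithm learns Boolean circuits of bounded treewidth in polynomial time. We also prove that, if learning parity with noise is hard, membership queries and arbitrary counterexamples do not suffice to learn OBDDs of polynomial width with two states on each turn in polynomial time, even with arbitrary circuits as hypotheses. Under this assumption, smallest counterexamples are therefore superpolynomially more useful than a minimally adequate teacher for a natural class of automata. The algorithm rests on a description of all cuts of rank at most $w$ of a Boolean function by $m^{O(w)}$ systems of implications. This description can be maintained from an initial segment of the truth table.

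## 1 Introduction

Let $f:\{0,1\}^m\to\{0,1\}$ be an unknown function from a known class. In Angluin's model [2], a learner may ask for a value $f(x)$, which is a membership query (MQ). It may also propose a hypothesis $h$, which is an equivalence query (EQ). A wrong hypothesis is answered with a word on which $h$ and $f$ differ. A teacher who answers both kinds of query, and chooses counterexamples freely, is called *minimally adequate*. In the model of Ibarra and Jiang [13] there are only EQs, but the teacher must return the smallest counterexample. For words of equal length, this is the lexicographically first one.

Birkendorf, Böker and Simon [6] determined, up to a constant factor, how many smallest counterexamples are needed to learn leveled DFAs efficiently. They pointed out that these automata are essentially OBDDs. A leveled DFA, however, reads $x_1,\dots,x_m$ in this order. An OBDD may use any order, and its size can depend exponentially on the choice. Does the learner have to be told the order?

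For a minimally adequate teacher this is an old question. Gavaldà and Guijarro [11] learn OBDDs for a given order, and relate learning the best order to the approximation of NP-hard problems. Nakamura [15] learns OBDDs of width 2 without being given the order. Bshouty, Hancock and Hellerstein [9] recover the hidden structure of read-once formulas over gates of constant fan-in, in which a subformula passes on a single bit. Finding the best order is hard in general even for an explicitly given function [17]; see [5] for the algebraic version.

We show that smallest counterexamples solve the problem for every constant width, and for a larger class. Call a level of an OBDD a *turn* if the variable read next has a smaller index than the variable read last. The *turn width* is the largest number of states on a turn, or 1 if there is no turn. Our algorithm `REORDER` learns OBDDs of width $n$ and turn width $w$ in time $n^{O(1)}m^{O(w)}$, using parity OBDDs as hypotheses (Corollary 3.5). This gives polynomial time for:

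- leveled DFAs, which have no turns;
- OBDDs of constant width in an arbitrary unknown order;
- *interleavings* $g_1(x|_{B_1})\wedge\dots\wedge g_k(x|_{B_k})$ of any number of leveled DFAs $g_j$, where the partition $B_1,\dots,B_k$ of the positions is unknown. These have turn width at most 2.

The hidden structure may also be a tree, so that Boolean circuits of constant treewidth are covered too.

Smallest counterexamples served in [6, 13] as a substitute for MQs. Our second result shows that they can achieve much more. If learning parity with noise is hard, then interleavings cannot be learned in polynomial time from a minimally adequate teacher, even with circuits as hypotheses (Theorem 4.1).

A contrived separation of the two models would be easy: put the key of a pseudorandom function into the smallest positive example. In our separation the targets are ordinary OBDDs. The teacher is efficient as well, because equivalence of two parity OBDDs with different orders can be tested in polynomial time [12], and $O(m)$ such tests find the smallest counterexample.

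The algorithm is built on a data structure that we call the *cut tree*. Each set $S$ of variables turns $f$ into a matrix, and a good order is a chain of sets whose matrices have small rank. We carry out Gaussian elimination in all these matrices, always pivoting on the smallest possible word. The pivots up to a word $c$ depend only on the values of $f$ up to $c$, which a smallest counterexample $c$ reveals. The main point is that each further pivot is controlled by just two further variables. This allows us to follow exponentially many sets at once.

We now fix notation. Let $V=\{1,\dots,m\}$ with $m\ge2$, and $[i]=\{1,\dots,i\}$. Function values lie in $\mathbb F_2$, and logarithms are binary. An assignment $u\in\{0,1\}^S$, where $S\subseteq V$, has *weight*
$$\|u\|=\sum_{i\in S}u_i2^{m-i}.$$
Assignments to the same set are compared by weight. On whole words this is the lexicographic order. Weights add when assignments to disjoint sets are combined.

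An *OBDD* with order $\pi=(i_1,\dots,i_m)$ has states on levels $0,\dots,m$, with one initial state on level 0. Each state on level $j-1$ has one edge to level $j$ for each value of $x_{i_j}$. Level $m$ has one accepting state. The *width* is the largest number of states on a level. In a *parity OBDD* ($\oplus$OBDD), a state may have any number of edges with each label. The value on $x$ is then the parity of the number of accepting paths. Thus $\oplus$OBDDs are leveled multiplicity automata over $\mathbb F_2$, and they include OBDDs. The sets $\{i_1,\dots,i_j\}$, $0\le j\le m$, are the *prefixes* of $\pi$.

## 2 Pivots and Cut Trees

A *cut* is a set $S\subseteq V$. It is *trivial* if it is $\emptyset$ or $V$. We write words as $(u,v)$ with *row* $u\in\{0,1\}^S$ and *column* $v\in\{0,1\}^{V\setminus S}$. Let $\rho(S)$ be the rank of the matrix $f(u,v)$ over $\mathbb F_2$. If $S$ is a prefix of the order of a $\oplus$OBDD for $f$, then $\rho(S)$ is at most the number of states on the corresponding level.

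Fix $S$ and put $f_0=f$. As long as $f_{k-1}\ne0$, let $p_k=(u_k,v_k)$ be the smallest word with $f_{k-1}(p_k)=1$, and define
$$a_k(u)=f_{k-1}(u,v_k),\qquad b_k(v)=f_{k-1}(u_k,v),\qquad f_k(u,v)=f_{k-1}(u,v)+a_k(u)b_k(v).$$
We call $p_1,p_2,\dots$ the *pivots* of $S$. Each step clears one row and one column, keeps zero rows and columns zero, and lowers the rank by one. So there are $\rho(S)$ pivots, they lie in distinct rows and distinct columns, and $f=\sum_k a_kb_k$. The choice of $p_k$ gives
$$a_k(u_k)=b_k(v_k)=1,\qquad a_k(u)=0\ \text{ for }u<u_k,\qquad b_k(v)=0\ \text{ for }v<v_k.\tag{1}$$
In particular $f_k$ vanishes on all words up to $p_k$, and $p_1<p_2<\cdots$.

For a word $c$, let $\rho_c(S)$ be the number of pivots $p_k\le c$. We call their rows and columns the *$c$-rows* and *$c$-columns* of $S$. Note that $\rho_c(S)$ is nondecreasing in $c$ and equals $\rho(S)$ for $c=1^m$.

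**Lemma 2.1** *Suppose that $f$ and $g$ agree on all words up to $c$. Then, for every cut $S$, they have the same pivots up to $c$. Moreover, $f_k$ and $g_k$ agree up to $c$ for all $k\le\rho_c(S)$.*

**Proof.** Suppose that $f_{k-1}$ and $g_{k-1}$ agree up to $c$. If one of them is nonzero there, they have the same next pivot $(u_k,v_k)$. Let $(u,v)\le c$. If $u<u_k$ or $v<v_k$, the term added at $(u,v)$ is zero for both functions by (1). Otherwise $(u,v_k)$ and $(u_k,v)$ are at most $c$, and the added terms are again equal. •

The $c$-rows are a linear counterpart of the minimum representatives of Nerode classes used in [6].

**Lemma 2.2** *A row $u$ fails to be a $c$-row if and only if there is a set $D$ of rows smaller than $u$ such that*
$$f(u,v)=\sum_{u'\in D}f(u',v)\qquad\text{whenever }(u,v)\le c.\tag{2}$$
*In that case, the elimination yields such a set $D$ consisting of $c$-rows.*

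**Proof.** By (1) and induction, $f_k(u,\cdot)$ is $f(u,\cdot)$ plus a sum of rows $f(u_l,\cdot)$ with $l\le k$ and $u_l\le u$. The same holds for columns. For $k=\rho_c(S)$, the function $f_k$ vanishes up to $c$. This gives (2) if $u$ is not a $c$-row.

Conversely, suppose that (2) holds for $u=u_k$ with $p_k\le c$. Then it holds for all $v\le v_k$. Since $a_k$ is a sum of columns $f(\cdot,v)$ with $v\le v_k$, we get $a_k(u_k)=\sum_{u'\in D}a_k(u')$. This contradicts (1). •

For $c=1^m$, the next lemma is a rank inequality of Cadney, Huber, Linden and Winter [10].

**Lemma 2.3** *For all cuts $S,T$, we have $\rho_c(V\setminus S)=\rho_c(S)$. Both $\rho_c(S\cup T)$ and $\rho_c(S\cap T)$ are at most $\rho_c(S)\rho_c(T)$.*

**Proof.** The definition of pivots is symmetric in rows and columns, which proves the first claim.

Let $u$ be a $c$-row of $S\cup T$. Then $u|_S$ is a $c$-row of $S$. Otherwise we could append $u|_{T\setminus S}$ to every row in a relation (2) for $u|_S$ and obtain such a relation for $u$. Likewise $u|_T$ is a $c$-row of $T$. These two restrictions determine $u$, which gives the bound for unions. Taking complements gives the bound for intersections. •

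We say that an algorithm *knows $f$ up to $c$* if it holds a $\oplus$OBDD $g$, in any order, that agrees with $f$ up to $c$.

**Lemma 2.4** *Suppose that we know $f$ up to $c$. For any cut $S$ and number $k$, we can compute the first $\min(k,\rho_c(S))$ pivots in time polynomial in $k$ and the size of $g$. If $\rho_c(S)\le k$, the same holds for the set $D$ of Lemma 2.2 for any given row that is not a $c$-row.*

**Proof.** By Lemma 2.1 we may eliminate in $g$. After $r$ steps,
$$g_r(u,v)=g(u,v)+\sum_{s,l\le r}\gamma_{sl}\,g(u,v_s)\,g(u_l,v),$$
where the coefficients $\gamma_{sl}$ are updated at each step using values $g(u_l,v_s)$. Each factor has a $\oplus$OBDD with the order and width of $g$. For a common order, widths add under sums and multiply under products. Hence we can construct a $\oplus$OBDD of polynomial size for $g_r$.

A $\oplus$OBDD can be tested for zero by computing, level by level, a basis for the span of its reachable state vectors. Fixing $x_1,x_2,\dots$ in turn and applying this test finds the smallest word with $g_r=1$. The set $D$ is obtained by recording the row operations applied to the given row. •

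The following lemma compares different cuts. Its proof isolates a basis of minimum weight, a device that Agrawal, Gurjar, Korwar and Saxena [1] used for identity testing.

**Lemma 2.5 (Locality Lemma)** *Let $p_1,\dots,p_k$ be the first $k$ pivots of $S$. Suppose that they are pairwise different on $A\subseteq S$, and also pairwise different on $B\subseteq V\setminus S$. Then every cut $T$ with $A\subseteq T\subseteq V\setminus B$ has at least $k$ pivots, and its first $k$ pivots $q_1,\dots,q_k$ satisfy*
$$\|q_1\|+\dots+\|q_k\|\le\|p_1\|+\dots+\|p_k\|.$$

**Proof.** Define a $k\times k$ matrix $M$ over $\mathbb F_2[t]$ by
$$M_{ij}=\sum_{x:\ x|_A=p_i|_A,\ x|_B=p_j|_B}f(x)\,t^{\|x\|}.$$
Take any cut $Y$ with $A\subseteq Y\subseteq V\setminus B$. Let $y_s=(u_s,v_s)$ be its pivots, and let $f=\sum_sa_sb_s$ be the corresponding expansion. Then $M=FG$, where
$$F_{is}=\sum_{u:\ u|_A=p_i|_A}a_s(u)\,t^{\|u\|},\qquad G_{sj}=\sum_{v:\ v|_B=p_j|_B}b_s(v)\,t^{\|v\|}.$$
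By (1), column $s$ of $F$ is divisible by $t^{\|u_s\|}$, and row $s$ of $G$ is divisible by $t^{\|v_s\|}$. The Cauchy–Binet formula gives
$$\det M=\sum_{|I|=k}\det F_I\,\det G_I ,$$
and the term for $I$ is divisible by $t^{\sum_{s\in I}\|y_s\|}$.

First take $Y=S$. For $i,s\le k$, the coefficient of $t^{\|u_s\|}$ in $F_{is}$ is 1 exactly when $p_s|_A=p_i|_A$, that is, when $s=i$. The same holds for $G$. So the term for $I=[k]$ has lowest degree exactly $\sum_{s\le k}\|p_s\|$. All other terms are divisible by a higher power of $t$. Hence $\det M$ is nonzero and has this lowest degree.

Now take $Y=T$. Since $\det M\neq0$, there are at least $k$ pivots. Every term is divisible by $t^{\sum_{s\le k}\|q_s\|}$, and the inequality follows. •

We next define the *cut tree* of $f$ for a parameter $w\ge1$. A node consists of sets $A,B\subseteq V$, a set $E$ of implications $i\to j$, and words $p_1,\dots,p_r$. It represents the family
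$$\mathcal L=\{S\text{ nontrivial}:\ A\subseteq S\subseteq V\setminus B,\ \text{ and } i\in S\Rightarrow j\in S\text{ for all }(i\to j)\in E\}.$$
Every node will have two properties:

1. The first $r$ pivots of each $S\in\mathcal L$ are $p_1,\dots,p_r$.
2. These words are pairwise different on $A$, and pairwise different on $B$.

At the root, $A$, $B$ and $E$ are empty and $r=0$.

For $S\in\mathcal L$, let $\mathrm{next}(S)$ be pivot number $r+1$, or $\infty$ if there is none. Suppose that $p=\mathrm{next}(S)$ is finite. By property 2, at most one of the words $p_k$ agrees with $p$ on $A$. That word differs from $p$ somewhere in $S$, since pivots have distinct rows. So there is an $i\in S$ such that $p_1,\dots,p_r,p$ are pairwise different on $A\cup\{i\}$. Likewise there is a $j\notin S$ such that they are pairwise different on $B\cup\{j\}$. We call $(i,j)$ a *witness* for $S$. The Locality Lemma and property 1 give
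$$\mathrm{next}(T)\le\mathrm{next}(S)\qquad\text{for all }T\in\mathcal L\text{ with }i\in T,\ j\notin T.\tag{3}$$

Let $\mathrm{cl}(i)$ be the closure of $A\cup\{i\}$ under $E$. If $(i,j)$ is a witness for $S$, then $\mathrm{cl}(i)\subseteq S$. So $\mathrm{cl}(i)$ belongs to $\mathcal L$, and (3) applies to it. Consequently, if the minimum of $\mathrm{next}$ over $\mathcal L$ is finite, *it is attained at one of the at most $m$ sets $\mathrm{cl}(i)$ that lie in $\mathcal L$.*

Call this minimum $p$ the *time* of the node, with $p=\infty$ if $\mathcal L$ is empty. A node of time $\infty$ has no children. Otherwise, take the first minimizing closure and its first witness $(i,j)$, and create two children:

- The left child adds $i$ to $A$, adds $j$ to $B$, and appends $p$ to the list of words.
- The right child adds $i\to j$ to $E$. This implication is new, since the chosen closure violates it.

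The families of the children partition $\mathcal L$. Both properties are preserved. For the left child, property 1 follows from (3) and the minimality of $p$. Nodes with $r=w+1$ are discarded.

Let $\mathcal T_c$ be the part of the tree obtained from the root by expanding only nodes of time at most $c$.

**Theorem 2.6** *The cut tree has at most $N=2m^{2w+2}$ nodes. The subtree $\mathcal T_c$ grows monotonically with $c$, and the families of its leaves partition the nontrivial cuts $S$ with $\rho_c(S)\le w$. If we know $f$ up to $c$ through $g$, then $\mathcal T_c$ can be computed in time polynomial in $N$ and the size of $g$.*

**Proof.** A path from the root has at most $m(m-1)$ right steps. A node reached with $r$ left steps is determined by the lengths of $r+1$ runs of right steps. So there are at most $\sum_{r=0}^wm^{2(r+1)}\le N$ nodes. Monotonicity holds because the times do not depend on $c$.

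Each nontrivial cut belongs to exactly one leaf of $\mathcal T_c$ or to a discarded child of an expanded node. In the first case it has exactly $r\le w$ pivots up to $c$. In the second case it has at least $w+1$.

To process a node, apply Lemma 2.4 to its closures. This decides whether its time is at most $c$. If so, it also gives the time, the minimizing closure and the witness. •

Taking $c=1^m$, we see that the nontrivial cuts of rank at most $w$ of *any* Boolean function are described by $m^{O(w)}$ systems of implications. A description of a similar kind is known for the cut-rank of graphs [8].

## 3 The Learning Algorithm

We state the result for a class defined by ranks. A *$(w,n)$-decomposition* of $f$ is a tree of maximum degree at most 3 whose nodes carry disjoint, possibly empty *blocks* with union $V$. We require two conditions:

1. For each edge, the union $S$ of the blocks on one side satisfies $\rho(S)\le w$.
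2. For each block $B$ and each $i$, we have $\rho(B\cap[i])\le n$.

Here $w,n\ge1$. The learner is given neither the tree nor the blocks.

**Lemma 3.1**

1. *A function with a $\oplus$OBDD of width $n$ and turn width $w$ has a $(w,wn)$-decomposition.*
2. *Let $f$ be computed by a circuit of fan-in at most 2 with one input gate per variable. If the underlying graph has treewidth $k$, then $f$ has an $(8^{k+1},2)$-decomposition.*

**Proof.**

1. Take the maximal increasing runs of the order as blocks, and arrange them in a path. The edges correspond to turns. A set $B\cap[i]$ is the difference of a prefix of rank at most $n$ and a prefix of rank at most $w$. Apply Lemma 2.3.

2. This is the usual separator argument (compare [14]). Take a tree decomposition of width $k$ and maximum degree at most 3 in which each variable has a node of its own whose bag contains its input gate. The variable forms the block of that node, and all other blocks are empty. Condition 2 is then clear.

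   Now $f(x)$ is the number of assignments of values to the gates that are consistent with $x$, satisfy all gates, and give output 1. For an edge of the tree, fix the values of the gates common to its two bags and of their predecessors. These are at most $3(k+1)$ gates. Each remaining constraint involves unfixed gates and variables from one side only, so the count factors across the cut. Hence the matrix of the cut is a sum of at most $8^{k+1}$ matrices of rank at most 1. •

In the next two lemmas, we know $f$ up to $c$, and $f$ is nonzero on some word up to $c$.

We first construct a hypothesis for a given order $\pi$ with prefixes $P_0,\dots,P_m$. The construction combines the forward and backward edges of [6] with the linear algebra of multiplicity automata [4].

The $\oplus$OBDD $h_{\pi,c}$ has the $c$-rows of $P_j$ as its states on level $j$. Level 0 consists of the empty row. Level $m$ consists of the smallest word with $f=1$, which is the accepting state. For a state $u$ on level $j-1$ and a bit $b$, let $ub$ be the extension of $u$ to $P_j$. If $ub$ is a $c$-row, the only $b$-edge from $u$ leads to it. Otherwise $b$-edges lead to all members of the set $D$ that Lemma 2.2 gives for $ub$.

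**Lemma 3.2** *The hypothesis $h=h_{\pi,c}$ agrees with $f$ up to $c$. If $h\ne f$, then for some $j$ its smallest counterexample $c'$ satisfies one of the following:*

1. *$c'$ is a pivot of $f$ for the cut $P_j$, where $0<j<m$.*
2. *$c'=(u,b,v)$, where $u$ is a $c$-row of $P_{j-1}$, $b$ is a bit, and $v$ is a $c$-column of $P_j$.*

**Proof.** We claim that the diagram, started in state $u$ and reading the remaining assignment $v$, computes $f(u,v)$ whenever $(u,v)\le c$. This holds on level $m$. It passes from each level to the previous one by (2), because replacing a row by a smaller row keeps the word at most $c$. On level 0 it is the first assertion.

Fix $j$ and put $r=\rho_c(P_j)$. By Lemma 2.1, $h$ and $f$ have the same first $r$ pivots $(u_k,v_k)$ for $P_j$. Since $h$ has only $r$ states on level $j$, we have $h_r=0$.

Write $c'=(u,v)$, and suppose that $u$ is not a $c$-row and $v$ is not a $c$-column. Then $0<j<m$. By (1), the term $a_k(u)b_k(v)$ with $k\le r$ vanishes unless $u>u_k$ and $v>v_k$. In that case its factors are values at words smaller than $c'$. By Lemma 2.1, applied to the predecessor of $c'$, all these terms are the same for $f$ and $h$. Therefore
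$$f_r(c')=h_r(c')+f(c')+h(c')=1.$$
Also $f_r=h_r=0$ below $c'$. So $c'$ is a pivot.

It remains to treat the case in which, for every $j$, the row of $c'$ is a $c$-row or its column is a $c$-column. The row is a $c$-row for $j=0$. It is not for $j=m$, since $c'>c$. The first $j$ for which it is not gives alternative 2. •

The remaining task is to find an order whose prefixes have few pivots up to $c$, and to change it only rarely.

For a leaf of $\mathcal T_c$, put $\overline{\mathcal L}=\mathcal L\cup\{\emptyset,V\}$. This family is closed under unions and intersections, and all its members satisfy $\rho_c\le w$. Its smallest member containing $i$ is $\mathrm{cl}(i)$ if that set avoids $B$, and is $V$ otherwise. Starting from $\emptyset$ and repeatedly taking a minimal proper enlargement by one of these sets, we compute a maximal chain in $\overline{\mathcal L}$. Here and below, ties are broken by a fixed rule.

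The differences of consecutive members of the chain are the *atoms* of the leaf. No $T\in\overline{\mathcal L}$ splits an atom $S'\setminus S$, because $S\cup(T\cap S')$ would then lie strictly between $S$ and $S'$.

A *cell* is an intersection $K$ of three atoms, taken from leaves that need not be distinct. Lemma 2.3 gives $\rho_c(K)\le w^6$. We call $K$ *thin* if
$$\rho_c(K\cap[i])\le w^6n\qquad\text{for all }i.$$
There are at most $(Nm)^3$ cells, and thinness can be tested by Lemma 2.4.

Procedure `ORDER`$(U)$ arranges a set $U\subseteq V$. There is nothing to do if $|U|\le1$. Otherwise it proceeds as follows.

**Step O1** For each leaf, let $S$ be the last member of its chain with $|U\cap S|\le|U|/2$, and let $S'$ be the next member. Call $S'\setminus S$ the *median atom* of the leaf.

**Step O2** Find the first triple of leaves, repetitions allowed, whose median atoms $S'_1\setminus S_1$, $S'_2\setminus S_2$, $S'_3\setminus S_3$ intersect in a cell $K$ that is thin or satisfies $|U\cap K|\le|U|/2$. If there is none, report failure.

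**Step O3** Put
$$(C_1,\dots,C_7)=(S_1,\ V\setminus S_1',\ S_2,\ V\setminus S_2',\ S_3,\ V\setminus S_3',\ V)$$
and $U_t=(U\cap C_t)\setminus(C_1\cup\dots\cup C_{t-1})$. Thus $U_7=U\cap K$.

**Step O4** Output $U_1,\dots,U_7$ in this sequence. If $K$ is thin, arrange $U_7$ increasingly. Arrange every other part recursively.

Every recursive call is on a set of size at most $|U|/2$. So the procedure takes time polynomial in $N$ once the thin cells are known.

**Lemma 3.3** *If $f$ has a $(w,n)$-decomposition, then* `ORDER` *does not fail. Whenever* `ORDER`$(V)$ *does not fail, every prefix $P$ of its output satisfies*
$$\rho_c(P)\le W:=n\,w^{6(1+\log m)}.$$

**Proof.** Given $U$, choose a node of the decomposition such that each branch at this node contains at most half of $U$. Such a weighted centroid exists in every tree. Let $B$ be its block. Let $T_1,T_2,T_3$ be the sets of variables in its branches, with empty sets for missing branches.

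Since $\rho_c(T_s)\le w$, Theorem 2.6 puts each $T_s$ into $\overline{\mathcal L}$ for some leaf. Let $K$ be the intersection of the median atoms of these three leaves. No $T_s$ splits $K$. So either $K$ lies in some $T_s$, and then $|U\cap K|\le|U|/2$, or $K\subseteq B$. In the second case $K\cap[i]=K\cap(B\cap[i])$, and $K$ is thin by Lemma 2.3. Thus Step O2 succeeds.

For the bound, we show by induction that, for $U\neq\emptyset$, every prefix of `ORDER`$(U)$ has the form $U\cap Y$ with
$$\rho_c(Y)\le n\,w^{6(1+\log|U|)}.$$
For $|U|=1$, take $Y=\emptyset$ or $Y=V$.

Let $|U|\ge2$. A prefix consists of $U_1,\dots,U_{t-1}$ and a prefix of some nonempty $U_t$. The latter has the form $U_t\cap Y'$ with $\rho_c(Y')\le n\,w^{6\log|U|}$. If $U_t$ was arranged recursively, this is the induction hypothesis. Otherwise it follows from thinness, with $Y'=K\cap[i]$. The whole prefix is then $U\cap Y$ for
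$$Y=C_1\cup\dots\cup C_{t-1}\cup(C_t\cap Y').$$
Lemma 2.3 gives $\rho_c(Y)\le w^6\rho_c(Y')$, as required. •

Algorithm `REORDER` first proposes the zero function. It enters each round with a wrong hypothesis $h$ and its smallest counterexample $c$.

| Step | Action |
|---|---|
| 1 | Obtain $g$ from $h$ by adding one path that flips the value at $c$. |
| 2 | From $g$, compute $\mathcal T_c$, the chains of its leaves, and the thin cells. |
| 3 | $\pi\leftarrow$ `ORDER`$(V)$. |
| 4 | $h\leftarrow h_{\pi,c}$. |
| 5 | Ask an EQ for $h$. Stop if $h$ is correct. Otherwise let $c$ be the counterexample. |

Table 1: One round of `REORDER`

**Theorem 3.4** *Given $w$ and $n$,* `REORDER` *learns every function on $m$ variables that has a $(w,n)$-decomposition. It uses $n^2m^{O(w)}$ smallest counterexamples and deterministic time $n^{O(1)}m^{O(w)}$. Its hypotheses are $\oplus$OBDDs of width at most $n(2m)^{6\log w}$. The time bound can also be achieved when $w$ and $n$ are not given.*

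**Proof.** After Step 1 we know $f$ up to $c$. By Lemma 3.3, the next hypothesis has width at most $W=n(2m)^{6\log w}$. By Lemma 2.4 and Theorem 2.6, a round takes time $n^{O(1)}m^{O(w)}$. By Lemma 3.2, the counterexamples strictly increase. In particular, they are never smaller than the first one, at which $f=1$.

Call a maximal sequence of consecutive rounds with the same tree $\mathcal T_c$ and the same thin cells a *phase*. The tree takes at most $N$ different values. While it is unchanged, so are the cells. A cell that has ceased to be thin never becomes thin again, since $\rho_c$ is nondecreasing. Hence there are at most $N((Nm)^3+1)=m^{O(w)}$ phases.

The order $\pi$ is constant during a phase. Let $c^*$ be the word with which the last round of the phase is entered. All counterexamples received in the phase, except possibly the last, are distinct and at most $c^*$. Each prefix of $\pi$ has at most $W$ pivots up to $c^*$. So at most $mW$ of these counterexamples satisfy alternative 1 of Lemma 3.2, and at most $2mW^2$ satisfy alternative 2. A phase therefore has at most $3mW^2+1$ rounds. This proves the bounds.

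The decomposition was used only to exclude failure in Step O2. With any parameters, the algorithm learns $f$ or reports failure within the time bound for those parameters. If $w$ and $n$ are unknown, run it with parameters $(b,m^b)$ for $b=1,2,\dots$. It succeeds at the latest for $b=\max(w,\lceil\log_mn\rceil)$, after total time $m^{O(b)}=n^{O(1)}m^{O(w)}$. •

Together with Lemma 3.1, this gives the following.

**Corollary 3.5** *With $\oplus$OBDDs as hypotheses, the following classes can be learned deterministically from smallest counterexamples:*

1. *OBDDs and $\oplus$OBDDs of unknown order, width $n$ and turn width $w$, in time $n^{O(1)}m^{O(w)}$. In particular, width $w$ takes time $m^{O(w)}$, and interleavings take polynomial time.*
2. *Circuits of fan-in at most 2 and treewidth $k$, with one input gate per variable, in time $m^{2^{O(k)}}$.*

Since its counterexamples increase, `REORDER` also works without a teacher. Suppose that the values of $f$ are revealed in lexicographic order, and each is first predicted with the current hypothesis. Then the mistakes are exactly the smallest counterexamples. So there are $n^2m^{O(w)}$ mistakes, and each prediction takes time $n^{O(1)}m^{O(w)}$.

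## 4 The Lower Bound for a Minimally Adequate Teacher

We use the standard decisional assumption on *learning parity with noise* (LPN), which goes back to [7].

**LPN assumption.** Let $s\in\mathbb F_2^\lambda$ be uniform. A *sample* is a pair $(a,\langle a,s\rangle+e)$, where $a\in\mathbb F_2^\lambda$ is uniform and the independent noise bit $e$ is 1 with probability $1/8$. No probabilistic polynomial-time algorithm distinguishes polynomially many independent samples from uniform strings with non-negligible advantage.

The assumption implies that one-way functions exist [7]. By Rompel's theorem [16], there is then a signature scheme with the following property. No probabilistic polynomial-time algorithm, given the public key and signatures of messages of its choice, produces a valid signature of a new message with non-negligible probability.

**Theorem 4.1** *Under the LPN assumption, no randomized polynomial-time algorithm learns interleavings of leveled DFAs from a minimally adequate teacher with success probability $2/3$, even with arbitrary Boolean circuits as hypotheses. In particular, this holds for OBDDs of unknown order, width at most $m^2$ and turn width at most 2.*

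The use of signatures to make MQs worthless is due to Angluin and Kharitonov [3]. Two obstacles arise here. A small automaton that reads its input once cannot simply run the verification algorithm. Also, the examples must conceal the partition, since the target is learnable once a good order is known [11]. We therefore encrypt the contents of every block, and let each automaton make a random spot check.

Suppose that a learner as in the theorem exists. Choose an integer $\kappa\ge1$ such that it takes at most $Q=m^\kappa$ steps on targets of width at most $m^2$. We count its final output as one more EQ. Put $d=4\kappa+9$. All asymptotic statements refer to $\lambda\to\infty$.

**Block contents.** Choose a key pair for signing messages $(j,\sigma)$, where $j$ and $\sigma$ have $\lambda$ bits each. The verification circuit yields, for each $j$, a 3-CNF $\Phi_j$. A satisfying assignment $\tau$ lists a string $\sigma(\tau)$, a valid signature of $(j,\sigma(\tau))$, and the values of all gates. With dummy variables, we make the length of $\tau$ a fixed polynomial in $\lambda$ that is at least the number of clauses.

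Choose an LPN secret $s$. To encrypt a bit, draw $\lambda$ samples and add the bit to the last coordinate of each. To decrypt, subtract the inner products and take the majority, with ties resolved as 0. Strings are encrypted bit by bit.

A block content is a pair $\beta=(\gamma,z)$, where $\gamma$ has the length of an encrypted assignment and $z\in\mathbb F_2^\lambda$. Its length $L\ge\lambda^2$ is a polynomial in $\lambda$ that does not depend on $d$. Choose a uniform binary matrix $H$ with $\lambda$ rows, and define the linear map
$$\mathrm{hash}(\gamma,z)=z+H\gamma.$$
Let $\tau$ be the decryption of $\gamma$. We call $\beta$ *valid for $j$* if $\tau$ satisfies $\Phi_j$ and $\mathrm{hash}(\beta)=\sigma(\tau)$.

An *honest* content for $j$ is generated as follows. Choose $\sigma$ uniformly and sign $(j,\sigma)$. Encrypt the resulting satisfying assignment of $\Phi_j$ to obtain $\gamma$, and put $z=\sigma+H\gamma$.

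**The target.** Put $k=L^d$ and $m=kL$. Choose a uniform partition of $V$ into blocks $B_1,\dots,B_k$ of size $L$. Each block is read in increasing order. For each $j$, choose independently a uniform clause $C_j$ of $\Phi_j$ and a uniform $r\times\lambda$ matrix $R_j$, where $r=\lceil\log(100k^2)\rceil$. Define
$$g_j(\beta)=1\quad\Longleftrightarrow\quad\tau\text{ satisfies }C_j\ \text{ and }\ R_j\bigl(\mathrm{hash}(\beta)+\sigma(\tau)\bigr)=0,$$
and let $f(x)=\bigwedge_jg_j(x|_{B_j})$. A fixed content that is invalid for $j$ is rejected by $g_j$ with probability at least $1/L$ over the choice of $(C_j,R_j)$.

A leveled DFA for $g_j$ stores the current inner product, a counter for the majority, a flag for $C_j$, and an $r$-bit partial sum. Its width is at most $4(\lambda+1)2^r\le800(\lambda+1)k^2$. Running these DFAs one after another gives an OBDD of turn width at most 2. Its width is at most $m^2$ for large $\lambda$.

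**The simulation.** An *honest word* has a freshly generated honest content in every block. Prepare a list of $Q$ batches of $\lambda$ labeled words each. The labels are independent fair bits. A word with label 1 is honest, and a word with label 0 is uniform. Let $\mathcal X$ be the set of words with label 1.

Run the learner for at most $Q$ steps. Answer an MQ with 1 exactly if the word lies in $\mathcal X$. Answer the $q$-th EQ with the first word of batch $q$ whose label differs from the value of the hypothesis. If there is no such word, stop.

Let $\mathcal Y$ consist of the words with label 0 and the MQs answered with 0. Since $\lambda\le m\le k^2$,
$$|\mathcal X|\,|\mathcal Y|\le2Q^2\lambda^2\le2k^{4\kappa+4}.\tag{4}$$
Apart from the learner's coins, the simulation depends only on the labeled list.

**Lemma 4.2** *With probability $1-o(1)$, the following statements hold. Distances are Hamming distances, and statements 2 to 4 refer to all $x\in\mathcal X$ and $y\in\mathcal Y$.*

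1. *Every EQ is answered with a word, $\mathcal X\neq\emptyset$, and any two entries of the list have distance at least $m/3$.*
2. *If $x$ and $y$ have distance at most $L^3$, they differ in at most $d$ positions of each block.*
3. *If $x$ and $y$ have distance at least $m/6$, they differ in every block.*
4. *If $x$ and $y$ differ in a block, their contents in that block have different hashes.*

**Proof.** First consider the *ideal* experiment, in which all words of the list are uniform and independent of the labels. Here the list and the run are independent of the partition and of $H$.

Before the $q$-th EQ, batch $q$ influences the run only if an MQ hits one of its words. This has probability at most $Q\lambda2^{-m}$. A hypothesis chosen independently of the batch matches all its labels with probability $2^{-\lambda}$. Together with a Chernoff bound for the distances, this shows that statement 1 fails with negligible probability.

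For the other statements, fix $\mathcal X$ and $\mathcal Y$. Any $d+1$ given positions lie in a common block with probability at most $k^{-d}$. So a given pair violates statement 2 with probability at most
$$L^{3(d+1)}k^{-d}\le k^{4-d}.$$
By (4), the sum over all pairs is at most $2/k$. A given pair violates statement 3 with probability at most $k(5/6)^L$, and statement 4 with probability at most $k2^{-\lambda}$. These bounds are negligible, and there are polynomially many pairs. So the lemma holds in the ideal experiment.

Now consider a distinguisher that chooses the partition, $H$, the signature keys and the labels itself. It prepares the list using its input strings as the samples for encryption. It then runs the simulation and checks the four statements. This takes polynomial time and does not require $s$.

If the input consists of LPN samples, the distinguisher performs the real experiment. If the input is uniform, each $\gamma$ is uniform and independent of the plaintexts. Each $z=\sigma+H\gamma$ is then uniform as well, because $\sigma$ is fresh. So the distinguisher performs the ideal experiment. By the LPN assumption, the two probabilities differ negligibly. •

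**Lemma 4.3** *With probability at least $0.99-o(1)$, the target is 1 on $\mathcal X$ and 0 on $\mathcal Y$.*

**Proof.** We add three statements to those of Lemma 4.2.

5. In each honest encryption of a bit, at most $\lambda/4$ noise bits are 1.
6. If block $j$ of some $y\in\mathcal Y$ decrypts to an assignment $\tau$ satisfying $\Phi_j$, then $(j,\sigma(\tau))$ was signed when the list was prepared.
7. $R_j\,\mathrm{hash}(\delta)\ne0$ for every $j$ and every $\delta\in\mathbb F_2^L$ with between 1 and $d$ ones.

Statement 5 fails with negligible probability by a Chernoff bound. So does statement 6. Otherwise a forger could choose $s$, $H$ and the partition, prepare the list with its signing oracle, run the simulation, and decrypt a signature of a new message. There are at most $L^d=k$ vectors $\delta$ in statement 7. So it fails with probability at most $k^2(2^{-\lambda}+2^{-r})\le0.01+o(1)$.

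Call a word *spoiled* if more than $L^2$ of its blocks have invalid contents. The pairs $(C_j,R_j)$ are independent of each other and of all other random choices, and the simulation does not use them. Hence, conditioned on all other choices, the probability that $f$ accepts some spoiled word of $\mathcal Y$ is at most $|\mathcal Y|(1-1/L)^{L^2}$. This is negligible.

Assume from now on that statements 1 to 7 hold and that $f$ rejects all spoiled words of $\mathcal Y$. By statement 5, honest contents decrypt correctly and are valid. So $f=1$ on $\mathcal X$.

Let $y\in\mathcal Y$, and let $x$ be a nearest word in $\mathcal X$. By statement 1 and the definition of $\mathcal Y$, we have $y\neq x$.

Suppose first that their distance is at most $L^3$. Take a block $j$ in which they differ, and let $\delta$ be the difference of the contents. By statement 2, $\delta$ has at most $d$ ones. Since $\lambda/4+d<\lambda/2$, statement 5 shows that both contents decrypt to the same $\tau$. Therefore
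$$\mathrm{hash}(y|_{B_j})+\sigma(\tau)=\mathrm{hash}(\delta).$$
By statement 7, $g_j$ rejects, and $f(y)=0$.

Suppose now that the distance exceeds $L^3$. Then $y$ differs from $x$ in more than $L^2$ blocks. By statement 1 and the choice of $x$, every other word of $\mathcal X$ has distance at least $m/6$ from $y$. By statement 3, such a word differs from $y$ in every block.

So, for more than $L^2$ indices $j$, the content $y|_{B_j}$ differs from the $j$-th content of every word in $\mathcal X$. By statement 4, its hash differs from all their hashes. Those hashes are exactly the strings $\sigma$ for which $(j,\sigma)$ was signed. By statement 6, $y|_{B_j}$ is invalid for $j$. Thus $y$ is spoiled, and $f(y)=0$. •

**Proof of Theorem 4.1.** Consider the teacher who follows the simulation as long as it supplies correct answers for $f$, and otherwise answers correctly in some fixed way. For every choice of target and list, this is a minimally adequate teacher. So the learner succeeds with probability at least $2/3$.

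By Lemmas 4.2 and 4.3, with probability at least $0.99-o(1)$ all simulated answers are correct and every hypothesis, including the final output, receives a counterexample. In that event the learner does not succeed within $Q$ steps. This is a contradiction for large $\lambda$. •

Under the LPN assumption, interleavings are thus learnable in polynomial time from smallest counterexamples, but not from a minimally adequate teacher. The hard targets have polynomial width between their turns, so Theorem 4.1 makes no claim about constant overall width. Two questions about `REORDER` remain: whether deterministic OBDDs can serve as hypotheses for OBDD targets, and whether the exponent of $m$ can be made independent of $w$.
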